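# Anytime Bandit Algorithms Against Adversaries Who See the Outcomes

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Can a decision-maker with an enormous number of options keep learning while the opponent watches the score? Kleinberg [12] showed how to obtain bandit guarantees when there are too many strategies to try and the costs have no structure. One puts a probability measure on the strategy set and asks the algorithm to come within $\delta$ of the average cost of all but an $\varepsilon$-fraction of the strategies. An *anytime bandit algorithm* does this for every $\varepsilon$ and $\delta$, once the number of trials exceeds a *convergence time* $\tau(\varepsilon,\delta)$. For a fixed $\varepsilon$, the best convergence time is $1/(\varepsilon\delta^2)$ up to logarithmic factors.

These algorithms draw a random sample of strategies and play only within it. Their guarantee is restricted to oblivious adversaries, because an adversary who sees the chosen strategies learns the sample and can make it unrepresentative. Such an adversary, however, has much richer feedback than the algorithm, which sees only its own cost. We ask what happens when the two sides have the same feedback: *the adversary is adaptive, but sees only the outcome of each trial.* This describes any opponent in a repeated game whose rounds are won or lost and whose moves are unobserved. The opponent collects a bit in every trial, far more bits than there are sampled strategies, so it is not clear that any guarantee survives.

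We show that a guarantee does survive, and that **the convergence time is squared**. More generally, suppose that in each trial the adversary learns a $k$-valued function, of its own choosing, of the strategy played. Write $d=k/\varepsilon^2$.

- For given $k\ge2$ and $\varepsilon$, the optimal regret in $T$ trials is $\Theta(\min\{T,\,d^{1/4}T^{3/4}\})$. Equivalently, the optimal convergence time is
$$\Theta\!\left(\frac{k}{\varepsilon^2\delta^4}\right).$$
- For each $0<\alpha\le1/3$ there is one algorithm, which knows none of $k,\varepsilon,\delta,T$, with convergence time
$$O\!\left(\Big(\frac{d\log^3 d}{\delta^3}\Big)^{1+\alpha}+\delta^{-(1+1/\alpha)}\right).$$
- The trade-off between these two terms is optimal apart from the logarithm. No algorithm has convergence time $\varepsilon^{-2}\,\mathrm{poly}(\log(1/\varepsilon),1/\delta)$, even for $k=2$.

The upper bounds hold on every probability space. The lower bounds hold on every non-atomic space, for $\varepsilon$ below an absolute constant, and their adversary sees nothing but a $k$-valued cost. For a fixed small $\varepsilon$, the first result says that sublinear regret is possible exactly when the adversary sees $\log_2T-\omega(1)$ bits per trial.

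To our knowledge this question has not been studied. Later work on quantile regret and on bandits with many optimal arms [5, 11, 20] treats stochastic costs. Bounds on smoothed regret depend on the size of a restricted family of comparators [13], or assume a learnable model of the costs [19]. Trade-offs between the regrets to different strategies appear in [12, 14, 20]. Those trade-offs constrain the product of two regrets, whereas ours constrains one regret times the cube of the other.

The closest ideas come from adaptive data analysis [6, 8, 16], whose methods have also been used to protect the randomness of streaming algorithms [9]. Blanc [4] proved that a sample of size about $\sqrt{kT}$ stays representative after $T$ adaptively chosen $k$-valued functions are evaluated at *uniformly* random sample points. This theorem does not cover a bandit algorithm, which must favor the points that have done well and must keep secret which points these are. Our main task is to design a bandit algorithm to which a leave-one-out argument, in the style of [4, 7], applies. Our lower bound combines the correlation test of fingerprinting codes [18, 16] with the device of withdrawing the advantage of a heavily played arm, used in [3] by an adversary who sees the arms played.

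Section 2 gives the definitions. Section 3 treats known $k$ and $\varepsilon$, and Section 4 constructs the anytime algorithms. Section 5 proves the lower bounds.

## 2 Definitions

### 2.1 Adversaries

Fix a probability space $(\mathcal S,\mu)$ of strategies. In trial $t$ an adversary chooses a cost function $c_t:\mathcal S\to[0,1]$, while the algorithm chooses $x_t\in\mathcal S$ and then observes $c_t(x_t)$. The two sides have independent random seeds, and all maps are assumed jointly measurable. Logarithms are to base 2.

**Definition 2.1. (Signal adversary, outcome adversary)** A *$k$-signal adversary* computes, from its seed and from $z_1,\dots,z_{t-1}$, the cost function $c_t$ and a function $\phi_t$ from $\mathcal S$ to a fixed $k$-element set. After the trial it learns only $z_t=\phi_t(x_t)$. It is a *$k$-outcome adversary* if its costs lie in a fixed $k$-element set and $\phi_t=c_t$. We denote these classes by $\mathcal A_k$ and $\mathcal B_k$, so that $\mathcal B_k\subseteq\mathcal A_k$.

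The class $\mathcal A_1$ consists of the randomized oblivious adversaries. We do not limit the adversary's memory or computation, and the algorithm need not see the signals.

### 2.2 Regret and convergence time

**Definition 2.2. (Regret)** As in [12], the regret relative to $x$ is
$$R(\mathsf{ALG},\mathsf{ADV};x,T)=\mathbf E\sum_{t=1}^T\big(c_t(x_t)-c_t(x)\big).$$
The *$\varepsilon$-regret* against a class $\mathcal A$ is
$$R_\varepsilon(\mathsf{ALG},\mathcal A;T)=\sup_{\mathsf{ADV}\in\mathcal A}\ \sup_{\mu(V)\ge\varepsilon}\ \inf_{x\in V}R(\mathsf{ALG},\mathsf{ADV};x,T).$$

**Definition 2.3. (Convergence time)** An algorithm has *convergence time* $\tau(\varepsilon,\delta)$ against $\mathcal A$ if $R_\varepsilon(\mathsf{ALG},\mathcal A;T)<\delta T$ whenever $T>\tau(\varepsilon,\delta)$. It is an *anytime bandit algorithm* against $\mathcal A$ if $\tau$ is finite for all $\varepsilon,\delta>0$.

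Thus, after the convergence time, the strategies that beat the algorithm by $\delta T$ have measure less than $\varepsilon$. As in the proofs in [12], this exceptional set may depend on $T$. We show how to remove that dependence at the end of Section 4.

Call a probability measure $\nu$ *$\varepsilon$-smooth* if $\nu\le\mu/\varepsilon$. Write $\nu(f)=\int f\,d\nu$, and let $R(\mathsf{ALG},\mathsf{ADV};\nu,T)$ be the $\nu$-average of the regret. Our upper bounds hold for every $\varepsilon$-smooth $\nu$. Taking $\nu=\mu(\cdot\mid V)$ shows that they also bound the $\varepsilon$-regret.

### 2.3 Hellinger distance

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This is convex in each argument and is at most the relative entropy $\mathrm{KL}(P\|Q)$, measured in nats. For $0\le f\le1$, the triangle inequality in $L^2$ gives
$$\big|\sqrt{\mathbf E_Pf}-\sqrt{\mathbf E_Qf}\big|\le H(P,Q).\tag{2.1}$$
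The following chain rule goes back to Jayram [10]. We include a short proof.

**Lemma 2.1.** *Let $P,Q$ be laws of a sequence $O_1,\dots,O_T$ over a finite alphabet, with conditional laws $P_t,Q_t$ given the past. Then $H^2(P,Q)\le9\sum_t\mathbf E_PH^2(P_t,Q_t)$.*

*Proof.* Put $h_t=H^2(P_t,Q_t)$, $\xi_t=\sqrt{Q_t(O_t)/P_t(O_t)}$ and $L_t=\xi_1\cdots\xi_t$. Under $P$, given the past, $\mathbf E(1-\xi_t)=h_t/2$ and $\mathbf E(1-\xi_t)^2\le h_t$. The identity
$$\frac1{1+L\xi}-\frac1{1+L}=\frac{L(1-\xi)}{(1+L)^2}+\frac{L^2(1-\xi)^2}{(1+L)^2(1+L\xi)}$$
shows that the expected increase of $1/(1+L_t)$ in step $t$ is at most $9h_t/8$. Finally,
$$H^2(P,Q)=2\,\mathbf E(1-L_T)\le8\,\mathbf E\Big[\frac1{1+L_T}-\frac12\Big].\qquad\square$$

## 3 Hiding a sample from the adversary

The algorithm of this section gives each sampled strategy a weight and plays in proportion to the weights. Three features keep the sample hidden.

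First, the weights are capped, so that each sample point is played $O(\sqrt{T/k})$ times in expectation. Second, each weight depends only on the point's own history and on information that could safely be published. This rules out exact normalization, so the algorithm occasionally spends a trial steering the total weight toward 1. Third, the sample is divided into pools of increasing size, and the larger pools cover for the smaller ones when the adversary succeeds in biasing those.

The potential is a capped version of one used by Audibert and Bubeck [2]. The cost estimates use implicit exploration [15], and the per-strategy handicap is modeled on that of Lattimore [14].

**Definition 3.1. ($\mathsf{HIDE}(\varepsilon,k,T)$)** Put $d=k/\varepsilon^2$, $B=d^{1/4}T^{3/4}$, $a=T^{1/4}$ and $J=\lceil\log a\rceil$. Fix any $x^\circ\in\mathcal S$. If $d>T$ or $a<48$, always play $x^\circ$. Otherwise, for $j=0,\dots,J$, put
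$$\kappa_j=\frac{2^{-j}}{\sqrt{kT}},\qquad n_j=\Big\lceil\frac2{\varepsilon\kappa_j}\Big\rceil,\qquad b_j=3^jB.$$
Pool $j$ consists of $n_j$ indices $i$, for which we write $\kappa_i=\kappa_j$ and $b_i=b_j$. Each index has an independent sample $X_i\sim\mu$, a score $r_i$ initially equal to $-b_i$, and a potential
$$\psi_i(r)=\max_{0\le w\le\kappa_i}\big(wr+2\sqrt{Tw}\big).$$
In each trial let $w_i=\psi_i'(r_i)$ and $W=\sum_iw_i$. Let $\theta=\theta(W)$ be $\pi(W-1)$ clipped to $[-\pi/2,\pi/2]$.

- With probability $\sin^2\theta$ the trial is *idle*. Play $x^\circ$ and add $a\cdot\mathrm{sign}(1-W)$ to every score.
- Otherwise the trial is *active*, which implies $1/2<W<3/2$. Draw an index $I$ with probabilities $w_i/W$, play $X_I$, and draw a bit $y_t$ with mean $c_t(X_I)$. Independently, declare the trial *recorded* with probability $W/3$. Let
$$\hat c_i=\frac{3y_t}{w_i+1/b_i}\,\mathbf 1[I=i\text{ and the trial is recorded}],$$
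and add $y_t-\hat c_i-b_i/T$ to every score $r_i$.

In an active trial, a recorded play of $i$ has probability exactly $w_i/3$, whatever the other weights are.

**Theorem 3.1.** *For every $\mathsf{ADV}\in\mathcal A_k$ and every $\varepsilon$-smooth $\nu$,*
$$R(\mathsf{HIDE}(\varepsilon,k,T),\mathsf{ADV};\nu,T)=O\big((k/\varepsilon^2)^{1/4}\,T^{3/4}\big).$$

*Proof.* The bound is trivial if $d>T$ or $a<48$, so assume neither holds. By conditioning on its seed, we may take the adversary to be deterministic. The parameters satisfy
$$2\le\varepsilon\kappa_jn_j\le3,\qquad k\kappa_j^2T=4^{-j},\qquad\sum_i\frac T{b_i}\le9B,\tag{3.1}$$
the last because $n_j\le3\cdot2^jB^2/T$.

Let $N$ be the number of idle trials and $\Lambda$ the sum of their shifts. Let $Y$, $C(x)$ and $\hat C_i$ be the sums of $y_t$, $c_t(x)$ and $\hat c_i$ over the active trials. The regret is at most $\mathbf E[N+Y-\nu(C)]$. We bound this by estimating the final potential $\Phi=\sum_i\psi_i(r_i)$ from both sides.

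**Claim 3.1.** $\mathbf E[\Phi-\Lambda+N]=O(B)$.

*Proof.* We have $\psi_i'(r)=T/r^2$ for $r\le-\sqrt{T/\kappa_i}$, and $\psi_i'(r)=\kappa_i$ otherwise. Hence $\psi_i''\le2(\psi_i')^{3/2}/\sqrt T$ almost everywhere. Also, $(\psi_i')^{-1/2}$ is non-increasing, at least 1, and $T^{-1/2}$-Lipschitz. Raising $r$ by at most $a$ therefore multiplies $(\psi_i')^{3/2}$ by at most $(1-1/a)^{-3}\le2$. Taylor's theorem gives
$$\psi_i(r_i+v)\le\psi_i(r_i)+w_iv+\frac{2w_i^{3/2}v^2}{\sqrt T}\qquad\text{for all }v\le a.\tag{3.2}$$

By (3.2), an idle trial increases $\Phi-\Lambda+N$ by at most
$$-a|W-1|+2W+1\le3-(a-2)|W-1|.$$
This is positive only if $|W-1|<3/(a-2)$, in which case the trial is idle with probability $O(a^{-2})$. Idle trials thus contribute $O(\sqrt T)$ in expectation.

Now condition on the past and on the trial being active. Then
$$\sum_iw_i\,\mathbf E[y_t-\hat c_i]=\sum_iw_ic_t(X_i)\Big(1-\frac{w_i}{w_i+1/b_i}\Big)\le\sum_i\frac1{b_i}.$$
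Since $\mathbf E\hat c_i^2\le3/w_i$, the increment $v_i$ of $r_i$ satisfies $\mathbf Ev_i^2\le12/w_i+3(b_i/T)^2$. The expected quadratic term in (3.2) is therefore at most
$$24\sqrt{\frac{w_i}T}+\frac{6w_i^{3/2}}{\sqrt T}\Big(\frac{b_i}T\Big)^2\le\Big(\frac{288}{b_i}+\frac{w_ib_i}{2T}\Big)+\frac{w_ib_i}{2T}.$$
For the first summand we used the AM–GM inequality. For the second we used $b_i/T\le4^J\le4\sqrt T$, $w_i\le T^{-1/2}$ and $a\ge48$. The handicap contributes $-w_ib_i/T$ to the linear term, so the expected increase of $\Phi$ is at most $289\sum_i1/b_i$.

Initially $\Phi\le\sum_iT/b_i$. The claim now follows from (3.1). $\square$

Define the *public history* $Z=(Z_1,\dots,Z_T)$ by letting $Z_t$ be the sign of the shift in an idle trial, and the pair $(z_t,y_t)$ in an active one. It determines all the cost and signal functions, as well as $\Lambda$ and $Y$. The next claim says that a large set chosen on the basis of $Z$ cannot avoid the sample.

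**Claim 3.2.** *For every function $f(x,Z)$ with values in $[0,1]$ and every $j$,*
$$\sum_{i\in\text{pool }j}\mathbf Ef(X_i,Z)\ge\frac{n_j}2\,\mathbf E\int f(x,Z)\,d\mu(x)-O(k\kappa_jT).$$

*Proof.* Fix an index $i$. Let $O^i_t$ consist of $Z_t$, with the index $I$ attached if the trial is recorded and $I\ne i$. The sequence $O^i_1,\dots,O^i_{t-1}$ determines $c_t$, $\phi_t$ and every weight other than $w_i$.

Let $Q^i_t$ be the law that $O_t^i$ would have if index $i$ were deleted and the trial were run with these other weights, whose sum is $W'=W-w_i$. Let $P^i_t$ be the true law of $O^i_t$ given the sample and the entire past. We first show that, always,
$$\sum_{i\in\text{pool }j}H^2(P^i_t,Q^i_t)=O(k\kappa_j).\tag{3.3}$$

If $W\ge5/2$, both laws put all their mass on a downward shift. So assume $W<5/2$. The square roots of the probabilities of a downward shift, an upward shift and an active trial form the vector
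$$\omega(W)=\big((\sin\theta)_+,\,(-\sin\theta)_+,\,\cos\theta\big),$$
which is $\pi$-Lipschitz in $W$. Writing $\bar P,\bar Q$ for the two laws conditioned on an active trial, we have
$$H^2(P^i_t,Q^i_t)=\|\omega(W)-\omega(W')\|^2+\cos\theta(W)\cos\theta(W')\,H^2(\bar P,\bar Q).$$
The first term is at most $\pi^2w_i^2$, and these bounds sum over the pool to $O(\kappa_j)$. The second term is present only when $W,W'\in(1/2,3/2)$, which we now assume.

Let $K_l(s)$ be the probability that playing $X_l$ produces the pair $(z_t,y_t)=s$. Put $M(s)=\sum_lw_lK_l(s)$ and $M'(s)=M(s)-w_iK_i(s)$. The pair $s$ with an index $l\ne i$ attached has probability $w_lK_l(s)/3$ under both laws. With no index attached, its probabilities are
$$\bar P(s)=\frac{M(s)}W-\frac{M'(s)}3,\qquad\bar Q(s)=\frac{M'(s)}{W'}-\frac{M'(s)}3.$$
Hence $\bar P(s)\ge M(s)/3$, and
$$|\bar P(s)-\bar Q(s)|=\Big|\frac{w_iK_i(s)}W-\frac{w_iM'(s)}{WW'}\Big|\le\max\{2w_iK_i(s),\,4w_iM(s)\}.$$
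Both probabilities vanish if $M(s)=0$. Summing over the other $s$ gives
$$H^2(\bar P,\bar Q)\le\sum_s\frac{(\bar P(s)-\bar Q(s))^2}{\bar P(s)}\le12\kappa_j\sum_s\frac{w_iK_i(s)}{M(s)}+48\kappa_jw_iW.$$
There are at most $2k$ pairs $s$, so the right side sums over the pool to at most $24k\kappa_j+48\kappa_jW^2$. This proves (3.3).

Let $X$ denote the whole sample, and let $X'\sim\mu$ be independent of everything else. Let $P^i$ be the true law of $(X,X',O^i)$, and let $Q^i$ be its law when $O^i$ is instead generated by the kernels $Q_t^i$. Given $X$ and $O^i_1,\dots,O^i_{t-1}$, the true law of $O^i_t$ is an average of the laws $P_t^i$, while $Q^i_t$ is fixed. Convexity, Lemma 2.1 applied conditionally on $X$, and (3.3) give
$$\sum_{i\in\text{pool }j}H^2(P^i,Q^i)=O(k\kappa_jT).$$

Under $Q^i$, both $X_i$ and $X'$ are independent of $Z$, so $f(X_i,Z)$ and $f(X',Z)$ have equal means. Applying (2.1) twice, we get under the true law
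$$\mathbf Ef(X',Z)\le2\,\mathbf Ef(X_i,Z)+8H^2(P^i,Q^i).$$
Summing over the pool proves the claim. $\square$

**Claim 3.3.** *For $i$ in pool $j$, the excess $e_i=(\hat C_i-C(X_i)-6jb_j)_+$ satisfies $\mathbf E[e_i\mid X]\le3b_je^{-2j}$.*

*Proof.* We use the argument of [15]. In an active trial, let $\zeta$ equal $y_t/(b_iw_i)$ if $i$ is played and recorded, and 0 otherwise. Then $\hat c_i/(3b_i)=\zeta/(1+\zeta)\le\ln(1+\zeta)$, and the conditional mean of $\zeta$ is $c_t(X_i)/(3b_i)$. So $\exp\big((\hat C_i-C(X_i))/(3b_i)\big)$ evolves as a supermartingale starting from 1. Now apply $s_+\le e^s$. $\square$

We can now bound $\Phi$ from below. Let $g(x)=\Lambda+Y-C(x)$. This is a function of $(x,Z)$, and $g\le aT$. Put $s_j=(6j+2)b_j$ for $j\le J$, and $s_{J+1}=s_J+aT$. The final score of an index $i$ in pool $j$ satisfies
$$r_i\ge\Lambda+Y-\hat C_i-2b_j\ge g(X_i)-s_j-e_i.$$
Let $u=\varepsilon\,d\nu/d\mu$, which takes values in $[0,1]$. Since $\psi_i(r)\ge\kappa_ir_+$,
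$$\Phi\ge\sum_{j=0}^J\ \sum_{i\in\text{pool }j}\kappa_j\,u(X_i)\Big(\int_{s_j}^{s_{j+1}}\mathbf 1[g(X_i)>s]\,ds-e_i\Big).$$
By Claim 3.3 and (3.1), the terms involving $e_i$ have total expectation at most $\sum_j9b_je^{-2j}=O(B)$.

Put $p(s)=\mathbf E\,\nu\{x:g(x)>s\}$. Claim 3.2 with $f=u\cdot\mathbf 1[g>s]$, together with (3.1), gives
$$\kappa_j\sum_{i\in\text{pool }j}\mathbf E\big[u(X_i)\,\mathbf 1[g(X_i)>s]\big]\ge p(s)-O(4^{-j}).$$
The errors integrate to $O\big(\sum_{j<J}4^{-j}s_{j+1}+4^{-J}aT\big)=O(B)$. As $p$ vanishes beyond $s_{J+1}$ and $s_0=2B$, we conclude that
$$\mathbf E\Phi\ge\int_0^\infty p(s)\,ds-O(B)\ge\mathbf E[\Lambda+Y-\nu(C)]-O(B).$$
With Claim 3.1 this yields $\mathbf E[N+Y-\nu(C)]=O(B)$. $\square$

**Corollary 3.1.** *For each $k$ and $\varepsilon$ there is an algorithm whose convergence time against $\mathcal A_k$ satisfies $\tau(\varepsilon,\delta)=O(k/(\varepsilon^2\delta^4))$ for all $\delta$.*

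*Proof.* Run $\mathsf{HIDE}$ with fresh randomness in phases of length $1,2,4,\dots$. Conditioned on the earlier phases, the adversary still belongs to $\mathcal A_k$. An unfinished phase can be completed with zero cost functions. Regret relative to $\nu$ adds over the phases, and the bounds of Theorem 3.1 form a geometric series. $\square$

## 4 Construction of anytime algorithms

To remove the knowledge of $k$ and $\varepsilon$, we combine copies of $\mathsf{HIDE}$ in the manner of Corral [1], which was used for a similar purpose in [13]. There is one new difficulty: a copy that is called more often than planned reveals more about its sample. We therefore keep separate copies for each dyadic range of the calling probability.

**Definition 4.1. (Combined algorithm)** Fix $T\ge8$ and put $\gamma=T^{-1/3}$. Let $\mathcal L$ be the set of pairs $\ell=(k_\ell,\varepsilon_\ell)$ in which $k_\ell\ge2$ and $1/\varepsilon_\ell\ge1$ are powers of two and $d_\ell=k_\ell/\varepsilon_\ell^2\le8T$. For each $\ell\in\mathcal L$ and each integer *level* $s\ge0$, keep an instance of $\mathsf{HIDE}(\varepsilon_\ell,2k_\ell,T_s)$, where $T_s=\lceil2^{-s}T\rceil$. Replace it by an independent instance whenever it has been called $T_s$ times.

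In trial $t$, a *scheduler* chooses a distribution $\rho_t$ on $\mathcal L$ with all entries at least $\gamma$. The current level of $\ell$ is the $s$ for which $2^{-s}\le\rho_{t,\ell}<2^{1-s}$. Let $x_{t,\ell}$ be the next strategy of the instance at that level.

Draw $\ell_t\sim\rho_t$ and play $x_t=x_{t,\ell_t}$. Give the called instance the feedback $2^{-s}c_t(x_t)/\rho_{t,\ell_t}$, where $s$ is its level. The scheduler is told only $\ell_t$ and the bit $y_t=\mathbf 1[c_t(x_t)>U_t]$, where $U_t$ is an independent uniform number in $[0,1]$.

**Lemma 4.1.** *There is an absolute constant $C_0$ with the following property. Put $A_\ell=C_0d_\ell^{1/4}T^{3/4}$. For every scheduler, every adversary in $\mathcal A_{k_\ell}$ and every $\varepsilon_\ell$-smooth $\nu$,*
$$\mathbf E\sum_t\big(c_t(x_{t,\ell})-\nu(c_t)\big)\le A_\ell\,\mathbf E\max_t\rho_{t,\ell}^{-1/4}.$$

*Proof.* Consider one instance belonging to $\ell$, at level $s$, and fix all randomness except its seed. This determines whether the instance is ever called. The rest of the system depends on its plays only through the pairs $(z_t,y_t)$. The instance therefore faces a $2k_\ell$-signal adversary with cost functions $2^{-s}c_t/\rho_{t,\ell}$, completed by zero functions after trial $T$. By Theorem 3.1, its expected regret is $O(d_\ell^{1/4}T_s^{3/4})$ times the probability that it is called.

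Let $E_s$ be the event that the level of $\ell$ equals $s$ in some trial. The expected number of calls at this level is at most $2^{1-s}T\Pr(E_s)$. Hence the expected number of instances called there is at most $3\Pr(E_s)$. The event $E_s$ requires $2^s<2\max_t\rho_{t,\ell}^{-1}\le T$, so $T_s\le2^{1-s}T$ for every level that can occur.

Multiplying the $t$-th summand in the lemma by $\mathbf 1[\ell_t=\ell]/\rho_{t,\ell}$ does not change its expectation. The left side is therefore the sum of the expected regrets of the instances, with weight $2^s$ at level $s$. This is
$$O\Big(d_\ell^{1/4}T^{3/4}\sum_s2^{s/4}\Pr(E_s)\Big)=O\Big(d_\ell^{1/4}T^{3/4}\,\mathbf E\max_t\rho_{t,\ell}^{-1/4}\Big).\qquad\square$$

**Theorem 4.1.** *For every $T$ and every $B\ge T^{3/4}$ there is an algorithm $\mathsf{ALG}$ such that, for all $k\ge2$, all $\varepsilon\in(0,1]$, all $\mathsf{ADV}\in\mathcal A_k$ and all $\varepsilon$-smooth $\nu$,*
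$$R(\mathsf{ALG},\mathsf{ADV};\nu,T)=O\big(B+T(d/B)^{1/3}\log d\big),\qquad d=k/\varepsilon^2.$$

*Proof.* Since $|\mathcal L|=O(\log^2T)$, we may assume $T$ is large enough that $|\mathcal L|\gamma\le1/2$. Put $\pi_\ell=1/(4\log^3d_\ell)$. At most $n$ pairs have $\log d_\ell=n$, so $\sum_\ell\pi_\ell\le1/2$. Define
$$\beta_\ell=\max\Big\{B,\Big(\frac{A_\ell^4}{\pi_\ell B}\Big)^{1/3}\Big\},\qquad F_\ell(v)=\Big(\frac{A_\ell}{\beta_\ell+v}\Big)^4.$$
Then $F_\ell(0)\le\pi_\ell$ and $\int_0^\infty F_\ell\le\pi_\ell B$.

The scheduler uses the regret-matching rule of [17], and in addition gives each $\ell$ a minimum probability that falls only when $\ell$ performs badly. It keeps an estimated deficit $D_{t,\ell}$, with $D_{0,\ell}=0$. Let $D^*_{t,\ell}=\max_{0\le t'\le t}D_{t',\ell}$ and $u_{t,\ell}=D^*_{t,\ell}-D_{t,\ell}$. In trial $t$, let $q_t$ be the distribution proportional to $u_{t-1}$, or the uniform distribution if $u_{t-1}=0$. Set
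$$f_{t,\ell}=\gamma+F_\ell(D^*_{t-1,\ell}),\qquad\rho_t=f_t+\Big(1-\sum_\ell f_{t,\ell}\Big)q_t.$$
After the trial, add to each deficit the quantity
$$e_{t,\ell}=\hat g_{t,\ell}-\langle q_t,\hat g_t\rangle,\qquad\text{where }\hat g_{t,\ell}=y_t\,\mathbf 1[\ell_t=\ell]/\rho_{t,\ell}.$$
The conditional mean of $\hat g_{t,\ell}$ is $c_t(x_{t,\ell})$. Hence, for every $\ell$,
$$\mathbf E\sum_t\big(c_t(x_t)-c_t(x_{t,\ell})\big)=\mathbf Eu_{T,\ell}-\mathbf ED^*_{T,\ell}+\sum_{l\in\mathcal L}\mathbf E\sum_tf_{t,l}\,e_{t,l}.\tag{4.1}$$

We have $u_t=(u_{t-1}-e_t)_+$ and $\langle u_{t-1},e_t\rangle=0$. Also $|e_{t,l}|\le1/\rho_{t,\ell_t}$. Thus
$$\mathbf E\|u_T\|^2\le\sum_t\mathbf E\|e_t\|^2\le T|\mathcal L|^2/\gamma,$$
and the first term on the right of (4.1) is at most $|\mathcal L|T^{2/3}$.

In the last term of (4.1), the constant part $\gamma$ of $f_{t,l}$ contributes at most $|\mathcal L|\gamma T=|\mathcal L|T^{2/3}$. For the remaining part, fix $l$, drop it from the notation, and put $\Psi_t=\int_0^{D_t^*}F-F(D^*_t)u_t$. Then
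$$F(D^*_{t-1})\,e_t\le\Psi_t-\Psi_{t-1}+\big(F(D^*_{t-1})-F(D^*_t)\big)/\gamma.$$
Indeed, equality holds if the maximum does not change. If the maximum rises by $v>0$, then $u_t=0$, $e_t=u_{t-1}+v$ and $v\le1/\gamma$, while $\Psi_t-\Psi_{t-1}\ge vF(D^*_t)+F(D^*_{t-1})u_{t-1}$. Summing over $t$ and $l$ bounds this part by $\sum_l\pi_l(B+1/\gamma)\le B$.

So (4.1) is at most $O(B)-\mathbf ED^*_{T,\ell}$.

If $d>T$, the theorem is trivial. Otherwise choose $\ell$ with $k\le k_\ell<2k$ and $\varepsilon/2<\varepsilon_\ell\le\varepsilon$. Since $\rho_{t,\ell}\ge F_\ell(D^*_{T,\ell})$ for all $t$, the bound in Lemma 4.1 is at most $\beta_\ell+\mathbf ED^*_{T,\ell}$. Adding it to (4.1) gives regret at most $\beta_\ell+O(B)$, as required. $\square$

**Corollary 4.1.** *For each $0<\alpha\le1/3$ there is one algorithm that is an anytime bandit algorithm against every $\mathcal A_k$. For $k\ge2$ and $d=k/\varepsilon^2$, its convergence time is*
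$$\tau(\varepsilon,\delta)=O_\alpha\Big(\big(d\log^3(d)/\delta^3\big)^{1+\alpha}+\delta^{-(1+1/\alpha)}\Big).$$

*Proof.* Use Theorem 4.1 in doubling phases, as in Corollary 3.1, with $B=n^{1/(1+\alpha)}$ in the phase of length $n$. After $T$ trials, the regret divided by $T$ is
$$O\big(T^{-\alpha/(1+\alpha)}+d^{1/3}\,T^{-1/(3+3\alpha)}\log d\big).\qquad\square$$

The exceptional set can be made independent of $T$ at a polynomial cost. By the last bound, once $T$ exceeds a polynomial in $k$ and $1/\delta$, the strategies with regret at least $\delta T/2$ have measure at most $T^{-1/4}$. Regret changes by at most 1 per trial. It therefore suffices to discard these sets along a sequence of times with successive ratios between $1+\delta/4$ and $1+\delta/2$. From time $T_0$ on, their total measure is $O(T_0^{-1/4}/\delta)$.

## 5 Non-existence of faster algorithms

All our lower bounds come from one adversary. It makes a small fraction of the strategies slightly better than a common baseline, and makes the rest slightly worse. Finding a good strategy takes about $1/(\varepsilon\Delta^2)$ trials, where $\Delta$ is the size of the advantage.

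The noise in the costs serves as a fingerprint. Among $L$ plays outside the baseline, the adversary can recognize a strategy that accounts for much more than $\sqrt{L/k}$ of them, and can then spoil it. So searching does not repay its cost until $L$ is about $k/(\varepsilon^2\Delta^4)$. The adversary ends the game just before that point.

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $(\mathcal S,\mu)$ be non-atomic, $k\ge2$, $0<\varepsilon\le2^{-11}$ and $0<\Delta\le1/8$. For every algorithm and every $T$,*
$$R_{1/2}(\mathsf{ALG},\mathcal B_k;T)\ge\frac{ck}{\varepsilon^2\Delta^3}\qquad\text{or}\qquad R_\varepsilon(\mathsf{ALG},\mathcal B_k;T)\ge c\Delta T.$$

*Proof.* We may assume $k$ is even. The possible costs are $0,\frac1{k-1},\dots,1$. Let $\mathcal D_+$ give probability $(1+\Delta)/k$ to each value in the upper half and $(1-\Delta)/k$ to each value in the lower half. Let $\mathcal D_-$ do the reverse. Their means are $\frac12\pm\eta$, where $\eta=\frac{k\Delta}{4(k-1)}\ge\Delta/4$, and
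$$\mathrm{KL}(\mathcal D_+\|\mathcal D_-)=\Delta\ln\frac{1+\Delta}{1-\Delta}\le4\Delta^2.$$
Put
$$m=\frac{2^{-14}}{\varepsilon\Delta^2}\ge8,\qquad L=\Big\lfloor\frac{km^2}{64}\Big\rfloor\ge\frac{km^2}{128}.$$

Partition $\mathcal S$ into a *baseline* of measure $1/2$ and $K$ *cells* of equal measure, where $K$ will be large. Form a set $G$ of *good* cells by including each cell independently with probability $4\varepsilon$. The other cells are *bad*. Each value of $G$ defines an adversary as follows.

Every good cell starts *live*, with score 0. In trial $t$, the baseline gets a uniformly random cost $\sigma_t$, each live cell gets a cost drawn from $\mathcal D_-$, and every other cell gets a cost drawn from $\mathcal D_+$. All these draws are independent. The adversary observes $z_t=c_t(x_t)$ and calls the trial *informative* if $z_t\ne\sigma_t$. After an informative trial it adds
$$\mathbf 1[c_t(i)=z_t]-\mathcal D_-(z_t)$$
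to the score of each live cell $i$. A cell *dies* when its score reaches $m$ in absolute value. After $L$ informative trials, all costs are 0 forever.

This adversary belongs to $\mathcal B_k$. Let $T^*$ be the time of the $L$-th informative trial, or $T$ if that is smaller. Let $N_i$ count the plays of cell $i$ up to $T^*$, and let $N_i^{\rm live}$ count those made while $i$ is live.

**Claim 5.1.** *Fix $G$ and $i\in G$. The probability that $i$ dies without having been played is at most $1/32$. Given the history up to any stopping time, the expected number of later plays counted by $N_i^{\rm live}$ is at most $24m$.*

*Proof.* Consider a trial $t\le T^*$ in which $i$ is live, and condition on the past and on $x_t$.

If $i$ is not played, then $c_t(i)$ is independent of $(z_t,\sigma_t)$. The increment of the score has mean 0, and its variance is at most $2/k$ times the probability that the trial is informative. So the score, stopped just before the first play of $i$, is a martingale with second moment at most $2L/k\le m^2/32$. Chebyshev's inequality gives the first assertion.

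If $i$ is played, the trial is informative with probability at least $1/2$, and then the score rises by $1-\mathcal D_-(z_t)\ge1/4$. Thus the score minus one eighth of the number of live plays is a submartingale. The score stays in $[-m-1,m+1]$, so optional stopping gives the bound $16(m+1)\le24m$. $\square$

**Claim 5.2.** *Averaging over $G$, we have $\mathbf EN_i^{\rm live}\le\frac14\mathbf EN_i$ for every cell $i$.*

*Proof.* Let $\mathbf E_{\rm good}$ and $\mathbf E_{\rm bad}$ denote expectation conditioned on the type of $i$. Let $P_{\rm good}$ and $P_{\rm bad}$ be the corresponding laws of the sequence $(x_t,z_t)_{t\le T^*}$.

Draw in advance a sample from each of $\mathcal D_+$ and $\mathcal D_-$ for every cell and trial. Fix the algorithm's seed, all the $\sigma_t$, and the types and samples of the other cells. Then the earlier outcomes determine $x_t$, and they also determine $z_t$ unless $x_t$ lies in cell $i$. In that case, the conditional law of $z_t$ is $\mathcal D_+$ if $i$ is bad, and a mixture of $\mathcal D_+$ and $\mathcal D_-$ if $i$ is good. The chain rule and convexity of relative entropy give
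$$\mathrm{KL}(P_{\rm bad}\|P_{\rm good})\le4\Delta^2\,\mathbf E_{\rm bad}N_i.$$

Let $n=\lceil\Delta^{-2}\rceil$ and $f=\min\{N_i,n\}/n$. By (2.1),
$$\mathbf E_{\rm good}f\le2\,\mathbf E_{\rm bad}f+2\,\mathrm{KL}(P_{\rm bad}\|P_{\rm good})\le10\Delta^2\,\mathbf E_{\rm bad}N_i.$$
Applying Claim 5.1 at the time of the $n$-th play of $i$, we obtain
$$\mathbf E_{\rm good}N_i^{\rm live}\le(n+24m)\,\mathbf E_{\rm good}f\le(20+240m\Delta^2)\,\mathbf E_{\rm bad}N_i.$$
The cell is good with probability $4\varepsilon$ and bad with probability at least $1/2$. Therefore
$$\mathbf EN_i^{\rm live}\le8\varepsilon(20+240m\Delta^2)\,\mathbf EN_i\le\tfrac14\mathbf EN_i.\qquad\square$$

We return to the theorem, and abbreviate its two regrets to $R_{1/2}$ and $R_\varepsilon$. Let $N=\sum_iN_i$, and let $A(G)$ be the regret relative to the baseline for a given $G$. A play of a live cell gains $\eta$ over the baseline in expectation, and a play of any other cell loses $\eta$. By Claim 5.2,
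$$R_{1/2}\ge\mathbf EA(G)=\eta\sum_i\mathbf E\big[N_i-2N_i^{\rm live}\big]\ge\frac\eta2\,\mathbf EN.\tag{5.1}$$

Given $G$, call a good cell *quiet* if the probability that it is played in the first $T$ trials is at most $1/32$. At most $32T$ good cells fail to be quiet. By Claim 5.1, a quiet cell dies by trial $T$ with probability at most $1/16$. The regret relative to any strategy in a quiet cell is therefore at least
$$A(G)+\eta\big(\mathbf E[T^*\mid G]-T/8\big).$$
As $K\to\infty$, the measure of the good cells converges in probability to $2\varepsilon$. So with probability $1-o(1)$, the quiet cells have measure at least $\varepsilon$. All regrets lie in $[-T,T]$, and $\mathbf EA(G)\ge0$ by (5.1). For $K$ large enough, averaging over $G$ gives
$$R_\varepsilon\ge\eta\,\big(\mathbf ET^*-T/4\big).\tag{5.2}$$

**Case 1:** $\Pr(T^*<T)\ge1/2$. Every informative trial is a play outside the baseline, so $N\ge L$ when $T^*<T$. By (5.1), $R_{1/2}\ge\eta L/4=\Omega(k/(\varepsilon^2\Delta^3))$.

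**Case 2:** $\Pr(T^*<T)<1/2$. Then $\mathbf ET^*\ge T/2$, and (5.2) gives $R_\varepsilon\ge\Delta T/16$. $\square$

In the following corollaries the space is non-atomic, $k\ge2$ and $d=k/\varepsilon^2$. Regret and convergence time are measured against $\mathcal B_k$.

**Corollary 5.1.** *For $\varepsilon\le2^{-11}$, every algorithm has $R_\varepsilon=\Omega(\min\{T,\,d^{1/4}T^{3/4}\})$. If $R_{1/2}\le B$, then also $R_\varepsilon=\Omega(\min\{T,\,T(d/B)^{1/3}\})$.*

*Proof.* For the first bound, take $\Delta=\min\{1/8,(d/T)^{1/4}\}$ and use $R_\varepsilon\ge R_{1/2}$. For the second, take $\Delta=\min\{1/8,(cd/(2B))^{1/3}\}$, which excludes the first alternative of Theorem 5.1. $\square$

Thus Theorem 3.1 is optimal up to a constant, and the trade-off in Theorem 4.1 is optimal up to the factor $\log d$. Taking $k=T$ shows that no anytime bandit algorithm exists against an adversary who sees the strategies played, or even against one who sees real-valued costs exactly.

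**Corollary 5.2.** *Fix $k$ and $\alpha>0$. If an algorithm has $\tau(1/2,\delta)=O(\delta^{-(1+1/\alpha)})$, then $\tau(\varepsilon,\delta)=\Omega((d/\delta^3)^{1+\alpha})$ for all sufficiently small $\varepsilon$ and $\delta$. Moreover, there is no $p$ for which an algorithm has $\tau(\varepsilon,\delta)=O(\varepsilon^{-2}\log^p(2/\varepsilon)\,\delta^{-p})$.*

*Proof.* The hypothesis gives $R_{1/2}=O(T^{1/(1+\alpha)})$ for all $T$. Take any $T>\tau(\varepsilon,\delta)$ and put $\Delta=\delta/c$. The second alternative of Theorem 5.1 fails, so $T^{1/(1+\alpha)}=\Omega(d/\delta^3)$. This proves the first assertion.

For the second, we may assume $p\ge2$. Such an algorithm satisfies the hypothesis with $\alpha=1/(p-1)$. For a fixed small $\delta$ it would then have $\tau(\varepsilon,\delta)=\Omega(\varepsilon^{-2-2\alpha})$, a contradiction as $\varepsilon\to0$. $\square$
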